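# Approximating Gaussian Motion Coherence Matching in a Bounded Image Takes Time exp Θ(log³N/(log log N)²) under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In the motion coherence theory of Yuille and Grzywacz, the dots of two frames are matched by minimizing a cost that rewards a smooth velocity field. In limiting cases this reduces to minimal mapping, which is an assignment problem. We determine how hard the minimization is away from these limits, when the image size, the smoothing weight, and the smoothing operator are fixed. For $N$ dots, minimal mapping with squared distances comes within a factor $O(N)$ of the least cost. For the Gaussian operator, assuming the Exponential Time Hypothesis (ETH), every factor between $1+1/N$ and $N^{1-\varepsilon}$ takes worst-case time $\exp\Theta(\log^3N/(\log\log N)^2)$. This holds for one-to-one matching, for the cover principle, and for one-sided matching. For every efficiently computable operator with positive coefficients and an everywhere convergent symbol, we give an algorithm and an ETH lower bound that agree up to a polynomial change of $N$. If the image is unbounded, the factor $N^{1-\varepsilon}$ is NP-hard.

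## 1 Introduction

To see motion in two successive frames, an observer must decide which feature went where. Ullman's minimal mapping theory [1] prefers short displacements. The motion coherence theory of Yuille and Grzywacz [2] prefers displacements that fit a smooth velocity field. Its smoothness term contains derivatives of all orders, usually chosen to give a Gaussian interaction. The same term underlies coherent point drift [3], and similar costs are standard in nonrigid point matching [4].

Minimal mapping can be computed in polynomial time. Section 4.1 of [2] relates the two theories in the limits of vanishing interaction range and infinite smoothing weight. It is natural to ask how much of this tractability survives when the parameters are fixed.

Earlier results do not settle the question. There are approximation schemes for transformations with a fixed number of parameters [5], and NP-hardness results for related problems with many parameters [5–7]. The Gaussian theory lies between these cases. In a bounded image its velocity fields have infinitely many parameters, but only about $(\log N/\log\log N)^2$ of them matter when there are $N$ dots.

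In this paper, we show that searching through these parameters finds an almost optimal correspondence in quasi-polynomial time. Our main result is that, under ETH, this search is optimal up to the constant in the exponent. The lower bound holds even for algorithms that may miss the least cost by a factor $N^{1-\varepsilon}$. Minimal mapping with squared distances already achieves a factor $O(N)$. Thus, in the worst case, improving its guarantee by any power of $N$ is about as hard as solving the problem almost exactly. We obtain such bounds for a general class of infinite-order operators, specified in section 2.

The next section defines the problem and states the main theorems. Section 3 gives the two algorithms and discusses earlier work. Section 4 proves the lower bound. Section 5 extends it to unbounded images and to linear regression without correspondence, and section 6 discusses its scope. The longer proofs are in the appendixes.

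## 2 The Matching Problem

A *display* consists of dots $x_i$ in a first frame and dots $y_a$ in a second frame. There are $N$ dots in all, with rational coordinates in the unit square. A *correspondence* $V$ is a set of pairs $(i,a)$. We consider three rules:

- *One-to-one matching:* the frames have equal sizes, and every dot is in exactly one pair.
- *The cover principle* [1, 2]: every dot is in at least one pair.
- *One-sided matching:* every dot of the second frame is in at least one pair.

Deleting a pair never raises any of the costs below. We therefore call $V$ *admissible* if it obeys the chosen rule and has at most $N$ pairs.

The cost for long-range motion, equation (15) of [2], is

$$E(V,v)=\sum_{(i,a)\in V}|v(x_i)-(y_a-x_i)|^2+\lambda\|v\|^2, \tag{1}$$

where $v$ is a velocity field on the plane and

$$\|v\|^2=\int\sum_{m=0}^\infty c_m(D^mv)^2=\frac1{(2\pi)^2}\int P(|\omega|)\,|\hat v(\omega)|^2\,d\omega,\qquad P(\omega)=\sum_{m=0}^\infty c_m\omega^{2m}. \tag{2}$$

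Let $G$ be the Green's function, whose Fourier transform is $1/P(|\omega|)$. For $N>c_0$, define the frequency $\Omega(N)>0$ by $P(\Omega(N))=N$.

We make the following assumptions throughout. The weight $\lambda>0$ is a fixed rational number. The operator is fixed, all $c_m$ are positive, and the series $P$ converges everywhere. In time polynomial in $N$, one can evaluate $G$ to within $1/N$ and $\Omega(N)$ to within a factor of two. These assumptions hold for the Gaussian operator with rational $\sigma$, for which $c_m=\sigma^{2m}/(m!2^m)$ and $P(\omega)=e^{\sigma^2\omega^2/2}$.

The Cauchy–Schwarz inequality in (2) gives $|v(x)|^2\le G(0)\|v\|^2$. Since $P$ grows faster than every power, it also bounds each partial derivative of $v$ by a constant times $\|v\|$.

Eliminating the field, as in [2], gives

$$E(V):=\min_vE(V,v)=\lambda\sum_{\rm components}d^T(\lambda I+G_V)^{-1}d. \tag{3}$$

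Here $d$ lists one component of the displacements $y_a-x_i$, and $G_V$ is the matrix of values $G(x_i-x_{i'})$. Both are indexed by the pairs of $V$. The eigenvalues of $\lambda I+G_V$ are at least $\lambda$, so $E(V)$ can be computed with relative error $O(N^{-2})$ in polynomial time.

Let $E^*$ be the least cost of an admissible correspondence. An algorithm *achieves the factor* $\Gamma$ if it always returns an admissible $V$ with $E(V)\le\Gamma E^*$. Algorithms are deterministic, and their running times are stated up to a factor polynomial in the input length. The letter $C$ denotes constants that may change from line to line.

### 2.1 The Role of the Smoothness Function

The operator enters our bounds through the function

$$q(N)=\Omega(N)+\frac{\log N}{\log\big(2+\log N/\Omega(N)\big)}. \tag{4}$$

It is increasing, tends to infinity, and is $N^{o(1)}$. Informally, $q(N)^2$ counts the places in the image at which the velocity can be chosen independently at a cost polynomial in $N$.

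THEOREM 1. For each of the three rules there is a constant $C$ such that the factor $1+1/N$ can be achieved in time $N^{Cq(N^C)^2}$.

*Proof.* See section 3.2.

ETH [8] asserts that 3-SAT with $T$ variables cannot be decided in time $O(2^{\delta T})$ for some $\delta>0$.

THEOREM 2. Assume ETH. For each of the three rules and each $0<\varepsilon<1$, there is a constant $c>0$ such that the factor $N^{1-\varepsilon}$ cannot be achieved in time $N^{cq(N^c)^2}$. This remains true if the frames have equal sizes and the dots are distinct points of the lattice $N^{-4}\mathbb Z^2$.

*Proof.* See section 4.

For the Gaussian, $\Omega(N)=\sqrt{2\log N}/\sigma$, so $q(N)$ is of order $\log N/\log\log N$. For every operator, $\Omega(N)\ge1$ for large $N$, so $q(N)$ is at least of this order. This gives a corollary.

COROLLARY. Assume ETH, and fix $0<\varepsilon<1$. For the Gaussian operator in the unit square, the time needed to achieve any factor between $1+1/N$ and $N^{1-\varepsilon}$ is

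$$\exp\Theta\!\left(\frac{\log^3N}{(\log\log N)^2}\right).$$

A lower bound of this form holds for every operator satisfying our assumptions.

For comparison, the choice $c_m=1/(2m)!$ gives $P=\cosh$ and the time $\exp\Theta(\log^3N)$.

## 3 Two Ways of Finding a Correspondence

### 3.1 Minimal Mapping

As $\lambda\to\infty$, the cost (3) tends to $E_{mm}(V)=\sum_{(i,a)\in V}|y_a-x_i|^2$. This is minimal mapping with squared distances. Any sum of nonnegative pair costs can be minimized in polynomial time. Depending on the rule, one uses an assignment, a minimum-weight edge cover, or nearest neighbors.

LEMMA 1. Every admissible $V$ satisfies

$$E(V)\le E_{mm}(V)\le(1+NG(0)/\lambda)\,E(V).$$

Hence minimizing $E_{mm}$ achieves the factor $1+NG(0)/\lambda$.

*Proof.* The first inequality follows by taking $v=0$. For any $v$, let $F$ be the sum in (1). The triangle and Cauchy–Schwarz inequalities give

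$$\sqrt{E_{mm}(V)}\le\sqrt F+\sqrt{NG(0)}\,\|v\|\le\sqrt{1+NG(0)/\lambda}\,\sqrt{E(V,v)}.\qquad\square$$

### 3.2 Searching over Velocity Fields

LEMMA 2. For large integers $S$, one can list in time $S^{Cq(S)^2}$ a set of polynomial fields such that every $v$ with $\|v\|\le1$ is within $CS^{-1/8}$ of one of them, uniformly on the unit square.

*Proof.* See appendix A.

We now prove theorem 1. We may assume that $N$ is large. Compute $E_0=\min E_{mm}$. If $E_0=0$, its minimizer is optimal. Otherwise choose a rational $\rho>0$ with $E_0/\lambda\le\rho^2\le4E_0/\lambda$, and take $S=N^{24}$. For every field $w$ in the list, find an admissible $V_w$ that minimizes

$$\sum_{(i,a)\in V}|\rho w(x_i)-(y_a-x_i)|^2 .$$

Evaluate each $E(V_w)$ by (3) and return the best correspondence.

Let $(V^*,v^*)$ minimize (1). Lemma 1 gives $\|v^*\|\le\rho$ and $\rho^2\le CNE^*$. Some $\rho w$ is therefore within $C\rho N^{-3}$ of $v^*$. Exchanging these two fields changes the Euclidean norm of the residuals of any admissible correspondence by at most $C\rho N^{-5/2}$. We exchange $v^*$ for $\rho w$, replace $V^*$ by $V_w$, and exchange back. This yields

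$$\sqrt{E(V_w,v^*)}\le\sqrt{E^*}+C\rho N^{-5/2}\le(1+CN^{-2})\sqrt{E^*}.$$

The evaluations add a relative error $O(N^{-2})$, and theorem 1 follows. $\square$

### 3.3 Relations with Earlier Work

The closest work is that of Hsu, Shi, and Sun [5] on linear regression without correspondence. In dimension $d$ they achieve a factor $1+\epsilon$ in time $(N/\epsilon)^{O(d)}$, by solving a matching problem at each point of a net. Section 3.2 applies this idea to (1). For the Gaussian, the size of our net agrees with the covering numbers determined by Kühn [9]. Thus theorem 1 uses known methods, and our main contribution is theorem 2.

The regression problem is NP-hard when the dimension grows with the input [6], and strongly so [5]. Keysers and Unger [7] proved NP-completeness for matching images under hard monotonicity and continuity constraints. These reductions do not apply to (1) in a bounded image. Indeed, by theorem 1, our Gaussian approximation problem cannot be NP-hard unless NP has quasi-polynomial algorithms. For rigid motions of the plane, Bhattacharjee, Campbell, and Shome [10] recently solved one-to-one least-squares matching exactly in $O(N^5)$ arithmetic operations. We know of no earlier tight bound for the cost (1).

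## 4 The Lower Bound

We encode a formula in about $q^2$ small clusters of dots. Each cluster has polynomially many useful motions, and so stores a logarithmic number of truth values. A field of moderate norm can move the clusters independently. Within one cluster, however, every such field is almost a polynomial of bounded degree.

### 4.1 Clusters Moved by Polynomials

A *layout* consists of finite multisets $X_0,\dots,X_k\subset[-3,3]^2$, which together form a first frame, and a multiset $Y\subset[-3,3]$, which forms a second frame. Given an admissible $V$ and real polynomials $p_0,\dots,p_k$ in two variables, put

$$F(V,p)=\sum_j\ \sum_{(x,y)\in V,\ x\in X_j}(p_j(x)-y)^2 .$$

By a *formula* we mean a nonempty conjunction of nonempty clauses in which each variable occurs in at most three clauses. Satisfiability of formulas is NP-complete [11]. By the sparsification lemma [8] and the replacement of each variable by a cycle of copies [11], ETH implies that it cannot be decided in time $O(2^{\delta_0T})$, for some $\delta_0>0$. Here $T$ is the number of variables.

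LEMMA 3. Fix a rule and an integer $K\ge1$. There is a constant $C_1$, depending only on $K$, such that the following holds for each sufficiently large integer $b$ and then for all sufficiently large $n=2^\ell$. Put $R=n^b$. Given $k\le n$ and a formula with at most $k\ell$ variables, one can construct a layout with frames of equal sizes, $R\le N\le Rn^{C_1}$ dots, and rational coordinates of $O(\log N)$ bits, such that:

(a) If the formula is satisfiable, then $F(V,p)\le n^2$ for some admissible $V$ and some affine $p_j$ with coefficients in $[-1,1]$.

(b) If it is unsatisfiable, then $F(V,p)\ge Rn^{-C_1}$ for all admissible $V$ and all $p_j$ of degree at most $K$.

The construction takes time $n^{O(1)}$, with an exponent depending only on $K$ and $b$.

*Proof.* Appendix C gives the encoding. Appendix D treats the cover principle and one-sided matching, and appendix E treats one-to-one matching.

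LEMMA 4. For each $K\ge1$ there are constants $\gamma,C>0$ such that the following holds for large $n$. Let $1\le g\le\gamma q(n)$ be an integer, and let $z_j$ be the centers of the cells of a $g\times g$ grid on the unit square. Let $A_j$ be affine fields with coefficients in $[-10,10]$. Then some field $v$ with $\|v\|\le n^C$ agrees with $A_j$ at $z_j$, together with all derivatives of order at most $K$, for every $j$.

*Proof.* See appendix B.

### 4.2 The Display

We now prove theorem 2. Fix an integer $K\ge4/\varepsilon$. Let $b$ be a large multiple of $K$, and put $h=R^{-1/K}\le1/n$. For large $n$ we can compute an integer $g(n)\le\gamma q(n)$ that is within a constant factor of $q(n)$. Put $k=g(n)^2-1$, so that $k<n$.

Take the layout of lemma 3. Place each dot $x\in X_j$ at $z_j+hx$. Place each dot $y\in Y$ at $z_*+h(y,0)$, where $z_*$ is the center of the square. All these points lie in the unit square when $n$ is large.

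*Suppose the formula is satisfiable.* Take $V$ and the $p_j$ from (a), and apply lemma 4 to

$$A_j(x)=z_*+\big(h\,p_j((x-z_j)/h),\,0\big)-x .$$

On cluster $j$, Taylor's theorem gives $|v-A_j|\le C\|v\|h^{K+1}\le n^C/R$. Therefore

$$E^*\le2h^2n^2+2N(n^C/R)^2+\lambda n^{2C}\le n^{C_2}, \tag{5}$$

where $C_2$ does not depend on $b$.

*Suppose the formula is unsatisfiable.* Consider an admissible $V$ and a field $v$ with $E(V,v)\le R$. Then $\|v\|\le\sqrt{R/\lambda}$. Let $p_j$ be the Taylor polynomial of degree $K$, at $0$, of the first component of

$$x\mapsto\big(z_j+hx+v(z_j+hx)-z_*\big)/h .$$

Its error on $[-3,3]^2$ is at most $C\|v\|h^K\le CR^{-1/2}$. For $b>2C_1$ and large $n$, part (b) gives

$$\sqrt{E(V,v)}/h\ge\sqrt{F(V,p)}-C\sqrt{N/R}\ge\tfrac12\sqrt{Rn^{-C_1}} .$$

The resulting lower bound on $E(V,v)$ is less than $R$, so it also holds when $E(V,v)>R$. Hence

$$E^*\ge\tfrac14R^{1-2/K}n^{-C_1}. \tag{6}$$

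We have $2/K\le\varepsilon/2$ and $N\le Rn^{C_1}$. For large $b$, the ratio of the bounds (6) and (5) therefore exceeds $4N^{1-\varepsilon}$.

Now move each dot by at most $N^{-2}$, so that the dots become distinct points of $N^{-4}\mathbb Z^2$ in the square. This changes $\sqrt{E(V,v)}$ by at most $CN^{-3/2}(1+\|v\|)$. Since $\lambda\|v\|^2\le E(V,v)$, both bounds survive up to factors $1+o(1)$. An algorithm that achieves the factor $N^{1-\varepsilon}$ thus decides the formula, once we evaluate (3) on its output.

It remains to count the time. Given a formula with $T$ variables, take the least $\ell$ above a fixed threshold for which $(g(2^\ell)^2-1)\ell\ge T$. Minimality gives $\ell\,q(n/2)^2=O(T)$. In particular, $\ell=o(T)$, and every step polynomial in $n$ takes time $2^{o(T)}$. If $c$ is small, then $N^c\le n/2$, and

$$N^{cq(N^c)^2}\le2^{c(b+C_1)\ell\,q(n/2)^2}\le2^{CcT},$$

with $C$ independent of $c$. For $c<\delta_0/C$ this contradicts ETH. $\square$

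## 5 Extensions to Unbounded Images and to Regression

In this section we give two further consequences of lemma 3.

THEOREM 3. If the dots may lie anywhere in the plane, then achieving the factor $N^{1-\varepsilon}$ is NP-hard. This holds for each of the three rules, each $0<\varepsilon<1$, and each operator and weight satisfying the assumptions of section 2.

*Proof.* Take $k=T$, let $n$ be the least power of two with $n\ge T$, and put $z_j=(j,0)$. The fields $A_j$ of section 4.2 now have coefficients $O(n)$. In formula (B1) of appendix B, use

$$\Psi_j(x)=\operatorname{sinc}(\pi(x_1-j))\operatorname{sinc}(x_2).$$

The resulting field has the required derivatives, a spectrum in a fixed disk, and an $L^2$ norm at most $n^C$. Hence $\|v\|\le n^C$, and (5) and (6) follow as before. The reduction takes time polynomial in $T$. $\square$

Lemma 1 does not use the size of the image. So in the whole plane, no polynomial-time algorithm improves the exponent in its guarantee unless P = NP.

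In regression without correspondence, one is given $a_1,\dots,a_N\in\mathbb R^d$ and $y_1,\dots,y_N\in\mathbb R$. One minimizes $\sum_i(w\cdot a_i-y_{\pi(i)})^2$ over vectors $w$ and permutations $\pi$. The next theorem shows that, under ETH, the exponent $O(d)$ in [5] has the right order.

THEOREM 4. Assume ETH, and fix $0<\varepsilon<1$. There are $c>0$ and $d_0$ such that, for every fixed $d\ge d_0$, this problem cannot be approximated within a factor $N^{1-\varepsilon}$ in time $O(N^{cd})$, even for entries of $O(\log N)$ bits.

*Proof.* Use the one-to-one layout with $K=1$, $k=\lfloor d/3\rfloor$, and $\ell=\lceil T/k\rceil$. In this layout $X_0$ is empty. Give each dot $x\in X_j$ the vector with $(1,x_1,x_2)$ in its $j$th block of three coordinates and zeros elsewhere. The objective is then $F(V,p)$ with affine $p_j$. For $b$ large in terms of $\varepsilon$, the gap in lemma 3 exceeds $N^{1-\varepsilon}$. The supposed algorithm would decide the formula in time $O(2^{CT/k}+2^{CcT})$, with $C$ independent of $k$ and $c$. This contradicts ETH when $k$ is large and $c$ is small. $\square$

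## 6 Discussion

Yuille and Grzywacz [2] give four reasons for choosing the Gaussian. The corollary adds a computational one. Under ETH, no operator in our class makes approximate matching in a bounded image cheaper, apart from the constant in the exponent. Even for the Gaussian, however, no method that can be simulated in polynomial time has a worst-case guarantee better than that of lemma 1 by a power of $N$.

Our hard displays are strongly clustered and involve large displacements. The theorems therefore say nothing about random dots or natural scenes. They also do not cover operators of finite order, costs that let dots of both frames go unmatched, or the soft-assignment likelihood of [3]. We have not determined the complexity of exact minimization in a bounded image.

## Appendix A

This appendix proves lemma 2. Let $\|v\|\le1$, and put $\Omega=\Omega(S)$, $\xi=\log S/\Omega$, and $J=\lceil8q(S)\rceil$.

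By Cauchy–Schwarz, $\int|\hat v|\le C$ and

$$\int_{|\omega|>\Omega}|\hat v|\le C\Big(\int_{|\omega|>\Omega}P^{-1}\Big)^{1/2}\le C\Big(S^{-1/4}\int P^{-3/4}\Big)^{1/2}\le CS^{-1/8}.$$

We discard these frequencies from the inversion formula. For $|\omega|\le\Omega$, we replace $e^{i\omega\cdot x}$ by its Taylor polynomial of degree $J-1$. On the unit square the error is at most $(\sqrt2\,\Omega)^J/J!\le(4\Omega/J)^J$. By (4),

$$\frac J{4\Omega}\ge2+\frac{2\xi}{\log(2+\xi)}\ge\sqrt{2+\xi},\qquad J\ge\frac{8\log S}{\log(2+\xi)} .$$

The Taylor error is therefore at most $S^{-4}$. Thus $v$ is within $CS^{-1/8}$ of a real polynomial field of degree less than $J$.

This field is bounded by $C$ on the square, so its coefficients in the tensor Chebyshev basis of the square are bounded by $4C$. Rounding them to multiples of $1/(SJ^2)$ adds an error $O(1/S)$. There are at most $(CSJ^2)^{2J^2}$ rounded fields. This number is $S^{O(q(S)^2)}$, because $J=O(S)$. The algorithm may replace $J$ by a computed upper bound of the same order. $\square$

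## Appendix B

This appendix proves lemma 4. Write $\operatorname{sinc}x=(\sin x)/x$, and put

$$\Omega=\Omega(n),\qquad\xi=\frac{\log n}\Omega,\qquad B=\frac\Omega{4(K+1)^2},\qquad\gamma=\frac1{4\pi(K+1)^2}.$$

For large $n$ we have $B\ge1$. Let $a_i=(i-\frac12)/g$ for $1\le i\le g$. We first construct functions $\psi_i$ on the line, with spectrum in $[-2B,2B]$, such that

$$\psi_i(a_{i'})=\delta_{ii'},\qquad|\psi_i(x)|\le n^C/(1+|x|).$$

If $\pi g\le2B$, take $\psi_i(x)=\operatorname{sinc}(\pi g(x-a_i))$. Otherwise put $\theta=B/g<\pi/2$ and take

$$\psi_i(x)=\operatorname{sinc}(x-a_i)\prod_{i'\ne i}\frac{\sin(\theta(x-a_{i'}))}{\sin(\theta(a_i-a_{i'}))}.$$

Its frequencies are at most $1+g\theta\le2B$. The product of the denominators has modulus at least

$$\Big(\frac{2\theta}{\pi g}\Big)^{g-1}(i-1)!\,(g-i)!\ge\Big(\frac\theta{\pi g}\Big)^{g-1}(g-1)!\ge\Big(\frac\theta{\pi e}\Big)^{g-1}.$$

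In this case $\gamma\Omega=B/\pi<g/2$. So $g\le\gamma q(n)$ implies $g\le\log n/\log(2+\xi)$, and in particular $g/B\le C\xi$. Hence

$$g\log(\pi e/\theta)\le Cg\log(2+\xi)\le C\log n,$$

which gives the bound on $\psi_i$.

For $z_j=(a_i,a_{i'})$, put $\Psi_j(x)=\psi_i(x_1)\psi_{i'}(x_2)$. Define

$$v=\sum_jA_j\,f(\Psi_j),\qquad f(z)=1-(1-z^{K+1})^{K+1}. \tag{B1}$$

The polynomial $f$ has a zero of order $K+1$ at $0$, and $1-f$ has one at $1$. So $v$ has the required derivatives at every $z_j$.

Since $z^2$ divides $f(z)$, we have $|v(x)|\le n^C(1+|x_1|)^{-1}(1+|x_2|)^{-1}$. Multiplication by an affine function does not enlarge a spectrum, so the spectrum of $v$ lies in the disk of radius $2\sqrt2B(K+1)^2\le\Omega$. Therefore $\|v\|^2\le P(\Omega)\int|v|^2\le n^C$. $\square$

## Appendix C

We now prepare the proof of lemma 3. In appendixes C–E, exponents written as $C$ depend only on $K$. Multiplicative constants may also depend on $b$, and $n$ is large in terms of both.

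We begin with the standard passage from satisfiability to covering by groups of variables (compare [12]). Divide the variables into $k$ groups of size at most $\ell$, and put $M=n^3$. For group $j$, list all sets of clauses that can be satisfied simultaneously by assigning only the variables of that group. The group occurs in at most $3\ell$ clauses, so there are at most $M$ such sets. Index them by $t=1,\dots,M$, with repetitions if necessary.

The formula is satisfiable if and only if one set can be chosen from each list so that the chosen sets cover all clauses. The lists are closed under taking subsets, so any such cover can be made a partition.

Put $r=2K+3$. We represent each clause by its own $(k+1)r$ integers. Let $U$ be the set of all these integers, so that $|U|\le n^4$. Let $U_{jt}\subset U$ consist of the integers that represent clauses in set $t$ of list $j$. We shall use two facts.

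(C1) If the formula is satisfiable, there are $t_1,\dots,t_k$ for which the sets $U_{jt_j}$ partition $U$.

(C2) Suppose each element of $U$ is assigned to an index in $\{0,\dots,k\}$. Suppose also that whenever an index $j$ receives at least $r$ elements, we have $j\ge1$ and all these elements lie in a single $U_{jt}$. Then the formula is satisfiable.

The second fact holds because, for every clause, some index receives at least $r$ of its integers.

We choose the integers so that polynomials cannot rearrange them. Write $U^+=U+\{-M,\dots,M\}$.

LEMMA 5. In time $n^C$ one can find an integer $Q\le n^C$ and a set $U$ of the required size, consisting of multiples of $4M$ in $[4M,Q-M]$, with the following property. Put $\tau=1/(4(K+2)!\,Q^{K^2})$. For a real polynomial $p$ of degree at most $K$ in one variable, call $(s,u)\in U^+\times U$ a *hit* if $|p(s)-u|\le\tau$. If at least $r$ different elements $u$ occur in hits, then there is an integer $t\in[-M,M]$ such that

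$$|p(s)-(s-t)|\le\tfrac14\quad\text{on }[0,Q].$$

In particular, every hit then has $s=u+t$.

*Proof.* First regard the elements of $U$ as indeterminates. Consider all determinants with $K+2$ rows of the form

$$(1,s,s^2,\dots,s^K,u),\qquad s\in U^+,\ u\in U.$$

There are at most $n^C$ of them, and each is an integer polynomial of bounded degree in boundedly many indeterminates.

Assign values to the indeterminates one at a time. At each step, a nonzero polynomial becomes identically zero for only boundedly many values. We can therefore always choose an unused positive multiple of $4M$, at most $n^C$, that keeps all the nonzero determinants nonzero. In the end, a determinant vanishes numerically only if it vanishes identically. Put $Q=\max U+M$.

Now take $K+1$ hits $(s_i,u_i)$ with distinct $u_i$. The $s_i$ are distinct, because $\tau<1/2$. These hits involve at most $2K+2$ indeterminates. So there is another hit $(s',u')$ in which $u'$ is none of them.

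Form the determinant of these $K+2$ hits. Column operations replace its last column by the numbers $u-p(s)$. Its modulus is thus at most $(K+2)!\,Q^{K(K+1)/2}\tau<1$. It is an integer, so it is zero, and hence it vanishes identically.

Let $\tilde p$ be the formal polynomial of degree at most $K$ that interpolates the first $K+1$ hits. Its coefficients are rational functions of their indeterminates. The vanishing of the determinant says that $u'=\tilde p(s')$ identically. The coefficients do not involve $u'$, so $s'=u'+t$ for some $t\in[-M,M]$, and then $\tilde p(s)=s-t$. Thus $u_i=s_i-t$ for every $i$.

The polynomial $p(s)-(s-t)$ therefore has modulus at most $\tau$ at $K+1$ distinct integers in $[0,Q]$. Lagrange's formula bounds it on $[0,Q]$ by $(K+1)Q^K\tau\le1/4$. Finally, for any hit, $s-t-u$ is an integer of modulus less than one. $\square$

## Appendix D

This appendix proves lemma 3 for the cover principle and for one-sided matching. Here a cluster chooses a set by sliding along a line. For $1\le j\le k$, put

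$$X_j=\{u+t:\ 1\le t\le M,\ u\in U_{jt}\}.$$

For one-sided matching take $Y=U$ and $X_0=\emptyset$. For the cover principle take $Y=U^+$ and $X_0=U^+\setminus U$. To form the layout, divide all these integers by $Q$, place the $X_j$ on the horizontal axis, and repeat each dot $R$ times. Add further copies of existing dots to equalize the frames. Then $N\le Rn^C$.

For (a), take the $t_j$ from (C1), and put $p_j(x)=x_1-t_j/Q$ and $p_0(x)=x_1$. The images of the first-frame dots lie in $U^+/Q$ and contain $Y/Q$. So $F=0$ for some admissible $V$.

For (b), suppose that $F(V,p)<R(\tau/Q)^2$. Put $\bar p_j(s)=Qp_j(s/Q,0)$. Every position that the rule requires to be matched has at least $R$ copies. One of the pairs containing these copies has error less than $\tau/Q$. In particular, each $u\in U$ occurs in a hit $(s,u)$ of some $\bar p_j$ with $s\in X_j$. Assign $u$ to such an index $j$.

Suppose $j$ receives at least $r$ elements, and let $t$ be given by lemma 5. If $j\ge1$, each element $u$ that it receives has $u+t\in X_j$. The elements of $U$ are at least $4M$ apart, so $t\ge1$ and $u\in U_{jt}$.

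If $j=0$, we are using the cover principle, and $t\ne0$ because $X_0$ is disjoint from $U$. Both the least and the greatest element of $Y$ belong to $X_0$. By lemma 5, $\bar p_0$ sends one of them at least $3/4$ away from $Y$. This is impossible, since that position has a match with error less than $\tau$ in these units.

By (C2), the formula is satisfiable. Since $(\tau/Q)^2\ge n^{-C}$, part (b) follows. $\square$

## Appendix E

This appendix proves lemma 3 for one-to-one matching. The sliding construction fails here, because the positions of the unused dots depend on the sets chosen. Instead we build clusters whose projections show different sets in different directions, always on the same background. The idea of prescribing many projections of one object is that of Falconer's digital sundial [13]. We need a quantitative version that also withstands polynomial distortions.

*The measures.* Put $\delta=n^{-4}$ and $\alpha=n^{-12}$, and write $\bar u=u/Q$. Fix two functions that vanish outside $[-1,1]$. The first is the probability density $\chi$ proportional to $(1-\zeta^2)^{b+1}$. The second, $\phi$, is a polynomial on $[-1,1]$ with integral one and with vanishing moments of orders $1,\dots,b-1$.

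Let $\kappa_u$ be the signed measure on the line consisting of a unit atom at $\bar u$ minus the density $\delta^{-1}\phi((\xi-\bar u)/\delta)$. It has bounded total variation and annihilates all polynomials of degree less than $b$.

Let $e_t$ be the unit vector at angle $t/M$. The *ridge* $(t,u)$ is the signed measure $\kappa_u(d\xi)\chi(\zeta)d\zeta$ in the coordinates $x=\xi e_t+\zeta e_t^\perp$. It consists of a weighted segment on the line $x\cdot e_t=\bar u$ and a density bounded by $C/\delta$. Its total mass is zero.

Let $\mu$ be the uniform probability measure on the disk $|x|\le3$. Its projection $\nu_0$ is the same in every direction. Define

$$\mu_j=\mu+\alpha\sum_{t=1}^M\sum_{u\in U_{jt}}\text{ridge}(t,u)\quad(1\le j\le k),\qquad\nu=k\nu_0+\alpha\sum_{u\in U}\kappa_u .$$

Each $\mu_j$ contains at most $n^7$ ridges. Their densities, multiplied by $\alpha$, total at most $C/n$. Hence $\mu_j$ is a probability measure on the disk, $\mu_j\ge\mu/2$, and its absolutely continuous part has density at most one. Similarly, $\nu$ is a positive measure of mass $k$ on $[-3,3]$. It has an atom of mass $\alpha$ at each $\bar u$.

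*The dots.* Give each dot mass $1/R$. For positive measures of equal mass, let $W$ be the quadratic transport distance, so that $W^2$ is the least value of $\int|x-y|^2$ over couplings. We take $X_0=\emptyset$, and construct $X_j$ with $R$ dots and $Y$ with $kR$ dots such that

$$W(X_j,\mu_j)\le\beta,\qquad W(Y,\nu)\le\beta,\qquad\beta=C\sqrt{\log R/R}. \tag{E1}$$

Bounds of this kind are known [14]. We include the argument because the construction must be efficient.

Subdivide $[-3,3]^2$ dyadically down to squares of side about $1/R$. The measure $\mu_j$ is given by explicit polynomial densities on a disk, rectangles, and segments. In polynomial time, numerical integration gives nonnegative rational masses for the finest squares, with the correct sum and with total error at most $1/R$. This error changes $W$ by $O(R^{-1/2})$.

Now work upward from the finest squares. In each square, convert as much of the unassigned mass as possible into dots at its center. Pass the remainder, which is less than $1/R$, to the parent. Nothing remains at the top. Above the finest level, each square converts a mass less than $4/R$. Each of the $O(\log R)$ levels, including the finest, therefore contributes $O(1/R)$ to $W^2$. The same procedure with intervals gives $Y$, since $k\le R$. This proves (E1), with $N=2kR$.

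*Proof of (a).* Take the $t_j$ from (C1), and put $p_j(x)=x\cdot e_{t_j}$. This map sends the ridge $(t_j,u)$ to $\kappa_u$.

Consider a ridge $(t,u)$ with $t\ne t_j$. Put $\theta=(t_j-t)/M$ and $s=|\sin\theta|\ge1/(2M)$. The image of the ridge has density

$$y\mapsto\int\frac1s\,\chi\Big(\frac{y-\xi\cos\theta}s\Big)\,\kappa_u(d\xi).$$

Expand the integrand about $\xi=\bar u$. The terms of degree less than $b$ are annihilated, and the integral form of the remainder bounds the $L^1$ norm of this density by $C(\delta/s)^b\le Cn^{-b}$.

There are at most $n^8$ ridges in all, each with weight $\alpha$. Let $\nu'$ be the sum of the images of the $\mu_j$ under the $p_j$. Since the $U_{jt_j}$ partition $U$, the total variation of $\nu'-\nu$ is at most $1/R$. Both measures lie in $[-3,3]$, so $W(\nu',\nu)\le6/\sqrt R$.

The $p_j$ are 1-Lipschitz. By (E1), the projected first-frame dots are therefore within $\sqrt k\,\beta+6/\sqrt R+\beta$ of $Y$ in the distance $W$. Between equally many dots of equal mass, some optimal coupling is a bijection. That bijection gives $F\le Ck\log R\le n^2$.

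*Proof of (b).* Suppose that $F(V,p)\le R\eta^2$, where $\eta=n^{-C}$ will be chosen below. We show that the formula is satisfiable.

We first bound the polynomials. Let $L$ be the maximum of $|p_j|$ on $[-3,3]^2$. By equivalence of norms on polynomials of degree at most $K$, we have $|\nabla p_j|\le CL$ there. Since $\mu_j\ge\mu/2$, we also have $L\le C\|p_j\|_{L^2(\mu_j)}$. The root mean square of $p_j$ on $X_j$ is at most $3+\eta$. So (E1) gives

$$L\le C(3+\eta+CL\beta),$$

and hence $L\le C$ for large $n$.

Again let $\nu'$ be the sum of the images of the $\mu_j$ under the $p_j$. The gradient bound and (E1) give

$$W(\nu',\nu)\le\eta+C\sqrt k\,\beta\le2\eta,$$

provided that $b$ is large in terms of the exponent of $\eta$.

Put $\eta_1=4\eta/\sqrt\alpha$. An optimal coupling moves a mass at most $\alpha/4$ farther than $\eta_1$. Fix $u\in U$. Since $\nu$ has an atom of mass $\alpha$ at $\bar u$, there is an index $j$ for which

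$$Z=\{x:\ |x|\le3,\ |p_j(x)-\bar u|\le\eta_1\}$$

satisfies $\mu_j(Z)\ge\alpha/(2k)$. By the description of $\mu_j$, either $Z$ has area at least $n^{-14}$, or it meets one of the segments of $\mu_j$ in length at least $n^{-14}$.

A subset of $[-3,3]$ of length $\vartheta$ contains $K+1$ points separated by at least $\vartheta/(K+1)$. By Lagrange's formula, a polynomial of degree at most $K$ that is bounded by $\eta_1$ on such a set is bounded by $C\eta_1(M/\vartheta)^K$ on $[-4M,4M]$. In the case of a segment, we apply this along its line. In the case of area at least $\vartheta=n^{-14}$, the heights at which the horizontal section of $Z$ has length at least $\vartheta/12$ form a set of length at least $\vartheta/12$. We then apply the bound horizontally and vertically in turn.

In both cases we obtain

$$|p_j-\bar u|\le\eta\,n^{C_3}\quad\text{on }Z_u, \tag{E2}$$

where $C_3$ depends only on $K$. The set $Z_u$ is either the whole disk $|x|\le4M$, or its chord on a line $x\cdot e_t=\bar u'$ with $u'\in U_{jt}$. Choose $\eta$ so that $\eta n^{C_3}\le\tau/Q$. This choice does not depend on $b$. Assign $u$ to the index $j$.

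Suppose $j$ receives at least $r$ elements. Distinct points $\bar u$ are more than $2\tau/Q$ apart, so by (E2) the sets $Z_u$ of these elements are disjoint. None of them can be the whole disk. Moreover, two of our lines with different indexes $t$, at an angle $\theta$ to each other, meet within distance $2/|\sin\theta|\le4M$ of the origin. Hence all the chords have the same index $t$.

Consider the polynomial $s\mapsto Qp_j(se_t/Q)$. By (E2), every $u$ assigned to $j$ occurs in a hit $(u',u)$ with $u'\in U_{jt}$. Lemma 5 gives $|u'-u|\le M$, and so $u'=u$. Thus all elements assigned to $j$ lie in $U_{jt}$. By (C2), the formula is satisfiable. This completes the proof of lemma 3. $\square$
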